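# A Counting Proof of the Regret Bound for Multi-Objective Bandits with Proactive Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A personalized multi-objective bandit must learn both what each arm delivers and how each user weighs the objectives. For this task, Cao, Shi and Shroff (2026) proposed MO-PQUCB and stated a regret bound of order $\sqrt{T\log T}$ per user. Their proof uses Plackett–Luce likelihood theory, expected Gram matrices and determinant potentials. We prove their main theorem and its corollary, for the same algorithm, without these tools. The argument counts how often each arm has been played. Its leading constant is absolute, and the queries may be arbitrary. One remainder term in the finite-horizon version of their theorem must change: we show that it is false as printed and prove a valid replacement.

## 1 Introduction

A recommender often has to trade price against quality, and different users make that trade differently. Preference-aware multi-objective multi-armed bandits (MO-MAB) model this with a reward vector for each arm and a hidden weight vector for each user (Cao et al., 2025).

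The algorithm MO-PQUCB also listens to users' queries. Suppose there are $K$ arms and $D$ objectives, the weights are at most $B$, and the queries have average length $\overline m_{n,T}$. The main theorem of Cao et al. (2026, Theorem 2) states that, with high probability, user $n$ has regret

$$
R^n(T)=O\Big(\Big(\sqrt{D^3/\overline m_{n,T}}+BD^{3/2}\sqrt{\alpha\log T}\Big)\sqrt{T\log T}+\frac{\alpha BD^{3/2}}{\sqrt\lambda}\sqrt{KT}\log T\Big),\tag{1}
$$

where $\alpha,\lambda$ are parameters of the algorithm. Their corollary takes $\alpha=\lambda=\Theta(1/\log T)$ and obtains

$$
R^n(T)=O\Big(\Big(\sqrt{D^3/\overline m_{n,T}}+BD^{3/2}\sqrt K\Big)\sqrt{T\log T}\Big).\tag{2}
$$

Besides standard concentration inequalities, the original proof uses nine lemmas of its own and two from Cao et al. (2025). This paper contributes the following.

- **Proof.** We derive (1) and (2) from a concentration lemma, a one-round inequality and the sum $\sum_{k\le m}k^{-1/2}\le2\sqrt m$. No result of either earlier paper is used.
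- **Scope.** We need only that the query-based estimate is bounded. The $\sqrt{T\log T}$ rate also holds for every fixed $\alpha,\lambda$.
- **Correction.** The printed confidence radius does not guarantee optimism, so our proof allows optimism to fail. An example shows that the resulting cost is missing from the finite-horizon statement in their appendix.

## 2 Related Work

Vector-valued bandits were first studied through Pareto optimality (Drugan and Nowé, 2013). Cao et al. (2025) introduced hidden preferences and the two-bonus index, and Cao et al. (2026) added queries. We keep their comparison between the indices of the played and optimal arms. We know of no other proof of (1) or (2).

Counting pulls is the classical analysis of UCB (Auer et al., 2002). Rusmevichientong and Tsitsiklis (2010) used counts to control inverse-Gram norms for linear bandits with finitely many known arms. We apply that idea to an arm's empirical mean.

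Growth of the Gram matrix can replace the potential argument (Li et al., 2017) and even exploration (Bastani et al., 2021). Ben Yahmed et al. (2026) analyze LinUCB with an undersized radius on curved action sets and give a failure example on a polygon. Our treatment of non-optimistic rounds follows this line of work, with the growth supplied by reward noise.

## 3 Problem Formulation

### 3.1 Preference-Aware MO-MAB

In each round $t\le T$, each of $N$ users is offered a nonempty subset of $[K]$, and the learner picks an arm from it. We fix one user $n$ and mostly suppress that index.

**Objective Rewards.** Each pull of arm $i$ reveals a fresh draw $r\in[0,1]^D$ from a fixed law with mean $\mu_i$. Our user's arm and draw in round $t$ are $a_t$ and $r_t$.

**User Preferences.** The learner also sees $g_t=\langle c_t,r_t\rangle$. Here $c_t\in[0,B]^D$ has mean $\bar c$ and is independent of $r_t$ and the past.

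**Nondegeneracy.** Every arm satisfies $\mathbb E[rr^\top]\succeq\nu^2I$ for some $\nu\in(0,1]$. This hypothesis comes from the original framework, which assumes independent reward coordinates with variances bounded below (Cao et al., 2025, Assumption 1). That lower bound appears as $\nu_{r\downarrow}^2$ in the detailed statement and proof of their Theorem 2.

**Regret.** Let $a_t^*$ maximize $\langle\bar c,\mu_i\rangle$ among the offered arms. Then $R^n(T)=\sum_{t\le T}\Delta_t$, where $\Delta_t=\langle\bar c,\mu_{a_t^*}-\mu_{a_t}\rangle\le BD$.

### 3.2 MO-PQUCB

The parameters are $\alpha,\rho\in(0,1)$ and $\lambda>0$. Write $\|x\|_A=\sqrt{x^\top Ax}$.

**Preference estimation.** The queries produce an anchor $q_t$ by constrained Plackett–Luce maximum likelihood. We use only the constraint $\|q_t\|_\infty\le B$. Set

$$
W=(1-\alpha)\big((1+\lambda)I-\tfrac1D\mathbf 1\mathbf 1^\top\big),\qquad G_t=\sum_{s<t}r_sr_s^\top,\qquad V_t=W+\alpha G_t,
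$$

$$
\hat c_t=V_t^{-1}\Big(\alpha\sum_{s<t}g_sr_s+Wq_t\Big).
$$

**Arm selection.** Let $N_{i,t}$ count the pulls of arm $i$ by all users before round $t$. Let $\hat r_{i,t}$ be their mean, or zero if there are none. Put $\gamma_{i,t}=\sqrt{\log(t/\rho)/\max\{1,N_{i,t}\}}$. The learner plays an offered arm maximizing

$$
\mathrm{UCB}_{i,t}=\langle\hat c_t,\hat r_{i,t}\rangle+\gamma_{i,t}\|\hat c_t\|_1+\beta_t\|\hat r_{i,t}+\gamma_{i,t}\mathbf 1\|_{V_t^{-1}}.
$$

With $C_B=32e^{4B}+16e^{2B}$ and $\overline m_{n,t}\ge1$, the prescribed radius is

$$
\begin{aligned}
\beta_t={}&C_BD\sqrt{\frac{(1-\alpha)\log(t/\rho)}{\overline m_{n,t}\,t}}+B\sqrt{2(1-\alpha)\lambda}\\
&+\frac{\alpha BD}{2}\sqrt{D\log\frac{1+\alpha D(t-1)/(1+\lambda)}{\rho}+\log\frac{1+\lambda}{\lambda\rho}}.
\end{aligned}\tag{3}
$$

## 4 Warm up: Counting Pulls

Put $H_t=V_t/\alpha=G_t+W/\alpha$. Let $k_t$ be the number of our user's own earlier pulls of $a_t$, and let $\bar r_t$ be their mean when $k_t\ge1$. For every vector $v$, Cauchy–Schwarz gives

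$$
k_t\langle\bar r_t,v\rangle^2\le\sum_{s<t:\,a_s=a_t}\langle r_s,v\rangle^2\le v^\top H_tv.
$$

Taking $v=H_t^{-1}\bar r_t$ yields

$$
\|\bar r_t\|_{H_t^{-1}}\le k_t^{-1/2}.\tag{4}
$$

If the user plays arm $i$ a total of $T_i$ times, then

$$
\sum_{t:\,k_t\ge1}k_t^{-1/2}\le\sum_i2\sqrt{T_i}\le2\sqrt{KT}.\tag{5}
$$

> **Insight: An average is controlled by its own samples.** The index uses mean rewards, whereas $V_t$ is built from realized rewards. The original proof bridges this gap with expected Gram matrices and their determinants. Inequalities (4) and (5) hold on every sample path and replace that part of the argument.

## 5 MO-PQUCB: Regret by Counting

Throughout, $T\ge3$ and $L=\log(T/\rho)$. Define

$$
\tau=8K+\frac{32DL}{\nu^2},\qquad \kappa=\min\Big\{K,\frac D{\nu^2}\Big\},\qquad h=C_BD\sqrt{\frac L\alpha}+\frac{4B\sqrt D\,(1+\lambda)}{\alpha\nu},
$$

$$
\theta=B\sqrt{2\lambda/\alpha}+BD^{3/2}\sqrt{\alpha\big(L+\log(1+1/\lambda)\big)},\qquad b=BD\sqrt{D\log(3/\nu)+\log(L/\rho^2)}.
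$$

After round $\tau$, and up to a transient $h/\sqrt t$, the number $\theta$ will bound the rescaled radius $\theta_t=\beta_t/\sqrt\alpha$. Likewise, $b$ will bound the estimation error $d_t=\|\hat c_t-\bar c\|_{H_t}$.

### 5.1 Concentration of the Estimators

**Lemma 1.** *With probability at least $1-(D+3)\rho^2$, the following hold for all $\tau<t\le T$.*

*(a) Every arm has $\|\hat r_{i,t}-\mu_i\|_\infty\le\max\{\gamma_{i,t},\sqrt{L/t}\}$. If $k_t\ge1$, then $\|\bar r_t-\mu_{a_t}\|_\infty\le\sqrt{L/k_t}$.*

*(b) $G_t\succeq\frac14\nu^2t\,I\succeq DL\,I$.*

*(c) $d_t\le b+\min\{h/\sqrt t,\ 2B\sqrt{(1+\lambda)D/\alpha}\}$.*

Appendix B proves each part from one standard inequality.

### 5.2 Regret in One Round

**Lemma 2.** *Let $\beta_t\ge0$ be arbitrary, and put $w_t=4\min\{k_t^{-1/2},\ \nu^{-1}\sqrt{D/t}\}$. On the event of Lemma 1, every round $\tau<t\le T$ with $k_t\ge1$ satisfies*

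$$
\Delta_t\le3BD\sqrt{L/k_t}+(d_t+\theta_t)w_t+\mathbb 1\{\theta_t<d_t\}\,\frac{2d_t}{\nu}\sqrt{D/t}.
$$

The proof, in Appendix C, is deterministic. The last term is charged only when the radius fails to cover the error.

### 5.3 Theoretical Guarantees

**Theorem 1 (User-Specific Regret).** *Let $M'=32BD^2L/\nu^2+10h\sqrt D\log T/\nu$. For all $\alpha,\lambda,\rho,T$, with probability at least $1-(D+3)\rho^2$, MO-PQUCB with radius (3) satisfies*

$$
R^n(T)\le\underbrace{9BD\sqrt{KTL}}_{\text{reward estimation}}+\underbrace{8\theta\sqrt{\kappa T}}_{\text{preference bonus}}+\underbrace{12b\sqrt{DT}/\nu+M'}_{\text{remainder}}.\tag{6}
$$

*If the radius is raised to $\max\{\beta_t,\sqrt\alpha\,b^+\}$, where $b^+=2BD^{3/2}\sqrt L+2B\sqrt{(1+\lambda)D/\alpha}$, then with the same probability*

$$
R^n(T)\le9BD\sqrt{KTL}+8(\theta+2b^+)\sqrt{\kappa T}+M'.\tag{7}
$$

For comparison, the appendix of Cao et al. (2026) states the bound $\Psi^n_{\hat c}(T)+\Psi^n_{\hat r}(T)+M$, where

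$$
M=\max\{4D^2K\alpha^2/\nu^4,\ 1/\alpha,\ 2D(16e^{2B}+8)^2\}\,L.
$$

It allows the larger failure probability $(2+D+2e^2)\pi^2\rho^2/6$. Up to absolute constants, the summands of $\Psi^n_{\hat c}+\Psi^n_{\hat r}$ include those of

$$
\Psi=BD\sqrt{KTL}+\theta\sqrt{T\log(\alpha T/\lambda)}.
$$

We need none of their other summands.

**Corollary 1.** *With radius (3), the following hold with probability at least $1-(D+3)\rho^2$.*

*(i) If $(1+\lambda)/\alpha\le\sqrt T/\log T$ and $T\ge T_0(B,D,K,\nu,\rho)$, then $R^n(T)\le10\Psi$. In particular, (1) holds for every fixed $\alpha,\lambda$, and (2) holds for $\alpha=\lambda=\Theta(1/\log T)$. Their leading constants do not depend on $B,D,K,N$ or $\nu$.*

*(ii) For all $\alpha,\lambda,\rho,T$ with $\log(\alpha T/\lambda)\ge1$, we have $R^n(T)\le C(\Psi+M)$, where $C$ depends only on $B,D,\nu$.*

Both results are proved in Appendix D. Replacing $\rho$ by $\rho/\sqrt N$ and summing over users gives total regret $O(N\sqrt{T\log T})$.

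**Discussion.** For fixed $\alpha,\lambda$, the bound (6) is already $O(\sqrt{T\log T})$, which improves (1) by $\sqrt{\log T}$. Since any bounded anchor is allowed, this rate survives arbitrary corruption of the queries.

With the tuning in (2), $M'=O_B(D^2L^2/\nu^2)$. The term $12b\sqrt{DT}/\nu$ is at most $12BD^{3/2}\sqrt{KTL}$ once $K\nu^2L\ge D\log(3/\nu)+\log(L/\rho^2)$. With the raised radius, (7) gives $O(BD^{3/2}\sqrt{KTL})+M'$ at every horizon.

### 5.4 Is the Printed Remainder Sufficient?

The derivation of (3) drops a factor $\alpha^{-1/2}$ just after applying the self-normalized inequality. It therefore supports the prefactor $\sqrt\alpha$ in the last term, where (3) has $\alpha$. The next result, proved in Appendix E, shows that this matters. Let $\Phi$ be the standard normal distribution function.

**Proposition 1.** *Take $N=K=D=2$, $B=1$, $\alpha=\lambda=1/\log T$, any fixed $\rho$, and radius (3). For $0\le\epsilon\le T^{-1/8}$, there are instances with independent reward coordinates of variance $\epsilon^2/4$ such that*

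$$
\mathbb P\big(R^1(T)\ge T^{9/16}/4\big)\ge\Phi(-8)-o(1).
$$

At $\epsilon=T^{-1/8}$ we have $M=O(\sqrt T)$, so the printed bound is $O(\sqrt{T\log T})$. For a small fixed $\rho$, its allowed failure probability is below $\Phi(-8)$. Thus the appendix statement is false if its constants are independent of $\nu$, and $C$ in Corollary 1(ii) must depend on $\nu$. Taking $\epsilon=0$ shows that (2) cannot hold uniformly over instances without nondegeneracy.

## 6 Conclusion

The regret of MO-PQUCB can be bounded by counting pulls, because the Gram matrix already controls each arm's empirical mean. This proves the main theorem and corollary of Cao et al. (2026) without analyzing the query model, and it accounts for the rounds in which their radius is too small.

## A Limitations

Our threshold $T_0$ can be exponentially large in $D$ and $1/\nu$, so (6) and (7) are the bounds to use at a given horizon. We do not prove the appendix statement of Cao et al. (2026) with both its printed $M$ and $\nu$-free constants, since Proposition 1 refutes that combination.

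## B Proof of Lemma 1

We may assume $T>\tau$. In particular, $D\le T$.

**(a)** For each arm, list its successive draws twice: once over all users and once for our user alone. Extend both lists by independent draws. Each list is i.i.d., because a pull is chosen before its outcome is seen.

By Lemma 3, a given coordinate of the mean of the first $s$ entries has error greater than

$$
\sqrt{\log(\max\{s,8K\}/\rho)/s}\tag{8}
$$

with probability at most $2\rho^2\max\{s,8K\}^{-2}$. Since $\sum_{s\ge1}\max\{s,8K\}^{-2}\le1/(4K)$, a union bound over $s$, the $2K$ lists and the $D$ coordinates costs $D\rho^2$.

Let $t>\tau$. For $s\le t$, (8) is at most $\sqrt{\log(t/\rho)/s}$. For $s>t$, it is at most $\sqrt{L/t}$, because $\log(s/\rho)/s$ is decreasing there. Take $s=N_{i,t}$ and $s=k_t$. If $N_{i,t}=0$, the claim follows from $\gamma_{i,t}\ge1$.

**(b)** Each $r_sr_s^\top$ has norm at most $D$ and conditional mean at least $\nu^2I$. Apply Lemma 4 with $m=\nu^2t/2$. The first inequality fails at a given $t>\tau$ with probability at most

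$$
De^{-\nu^2t/(16D)}\le D\rho^2/T^2.
$$

The union over $t$ costs at most $\rho^2$. The second inequality follows from $t>\tau$.

**(c)** Put $\eta_s=\langle c_s-\bar c,r_s\rangle$, $S_t=\sum_{s<t}\eta_sr_s$ and $v_t=W(q_t-\bar c)/\alpha$. The definition of $\hat c_t$ gives

$$
\hat c_t-\bar c=H_t^{-1}(S_t+v_t),\qquad\text{so}\qquad d_t\le\|S_t\|_{H_t^{-1}}+\|v_t\|_{H_t^{-1}}.\tag{9}
$$

Given the past and $r_s$, the variable $\eta_s$ is centered and lies in an interval of length $BD$. It is therefore $(BD/2)$-sub-Gaussian. Apply Lemma 5 with $\delta=\rho^2/L$ and $z_j=\nu^22^j/4$ for each integer $1\le j\le\log_2T$. The total failure probability is at most $2\rho^2$.

Choose $j$ with $2^j\le t<2^{j+1}$. By (b), $z_jI+G_t\preceq2H_t$. Since $\operatorname{tr}G_t\le Dt$, the AM–GM inequality gives $\det(I+G_t/z_j)\le(1+t/z_j)^D\le(3/\nu)^{2D}$. Hence

$$
\|S_t\|_{H_t^{-1}}^2\le2\Big(\frac{BD}2\Big)^2\Big(2D\log\frac3\nu+2\log\frac L{\rho^2}\Big)=b^2.
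$$

For the other term, $\|q_t-\bar c\|_2\le2B\sqrt D$ and $0\prec W\preceq(1+\lambda)I$. Using (b) and $H_t\succeq W/\alpha$, respectively,

$$
\|v_t\|_{H_t^{-1}}\le\frac{2\|v_t\|_2}{\nu\sqrt t}\le\frac h{\sqrt t},\qquad
\|v_t\|_{H_t^{-1}}\le\|q_t-\bar c\|_{W/\alpha}\le2B\sqrt{(1+\lambda)D/\alpha}.\qquad\blacksquare
$$

## C Proof of Lemma 2

Write $a=a_t$, $*=a_t^*$, $\varepsilon=\sqrt{L/k_t}$ and $\|\cdot\|=\|\cdot\|_{H_t^{-1}}$. Since $\Delta_t\le BD$, we may assume $\varepsilon\le1$.

Let $Q_i=\{x:\|x-\hat r_{i,t}\|_\infty\le\gamma_{i,t}\}$, a box with upper corner $u_i=\hat r_{i,t}+\gamma_{i,t}\mathbf 1$. Then

$$
\mathrm{UCB}_{i,t}=\max_{x\in Q_i}\langle\hat c_t,x\rangle+\theta_t\|u_i\|.
$$

Cauchy–Schwarz and Lemma 1(b) give, for every $x$,

$$
|\langle\hat c_t-\bar c,x\rangle|\le d_t\|x\|,\qquad
\|x\|\le\frac2\nu\sqrt{\frac Dt}\,\|x\|_\infty\le\frac{\|x\|_\infty}{\sqrt L}.\tag{10}
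$$

**Step-1. (The played arm.)** Since $k_t\le\min\{N_{a,t},t\}$, Lemma 1(a) shows that $\gamma_{a,t}$, $\|\hat r_{a,t}-\mu_a\|_\infty$ and $\|\bar r_t-\mu_a\|_\infty$ are all at most $\varepsilon$. Every $x\in Q_a$ therefore satisfies

$$
\|x-\mu_a\|_\infty\le2\varepsilon,\qquad\|x-\bar r_t\|_\infty\le3\varepsilon,\qquad\|x\|_\infty\le2.
$$

By (4) and (10), the second inequality gives $\|x\|\le k_t^{-1/2}+3\varepsilon/\sqrt L=4k_t^{-1/2}$. The third gives $\|x\|\le4\nu^{-1}\sqrt{D/t}$. Thus $\|x\|\le w_t$ throughout $Q_a$, and

$$
\mathrm{UCB}_{a,t}\le\langle\bar c,\mu_a\rangle+2BD\varepsilon+(d_t+\theta_t)w_t.
$$

**Step-2. (The optimal arm.)** Let $y$ be the coordinatewise nearest point of $Q_*$ to $\mu_*$. Lemma 1(a) gives $\|y-\mu_*\|_\infty\le\sqrt{L/t}\le\varepsilon$, so $\langle\bar c,y\rangle\ge\langle\bar c,\mu_*\rangle-BD\varepsilon$. Each coordinate of $y$ lies between those of $\hat r_{*,t}$ and $\mu_*$, so $y\in[0,1]^D$.

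If $\theta_t\ge d_t$, use $\bar c\ge0$ and $u_*\ge y$ coordinatewise:

$$
\mathrm{UCB}_{*,t}\ge\langle\hat c_t,u_*\rangle+d_t\|u_*\|\ge\langle\bar c,u_*\rangle\ge\langle\bar c,y\rangle.
$$

If $\theta_t<d_t$, discard the preference bonus and use (10):

$$
\mathrm{UCB}_{*,t}\ge\langle\hat c_t,y\rangle\ge\langle\bar c,y\rangle-\frac{2d_t}\nu\sqrt{D/t}.
$$

The lemma follows from $\mathrm{UCB}_{*,t}\le\mathrm{UCB}_{a,t}$. $\blacksquare$

## D Proof of Theorem 1 and Corollary 1

Work on the event of Lemma 1.

**Step-1. (Initial rounds.)** The number of rounds with $t\le\tau$ or $k_t=0$ is at most $\min\{T,9K\}+32DL/\nu^2$. They cost at most

$$
3BD\sqrt{KT}+32BD^2L/\nu^2.
$$

This proves the theorem when $T\le\tau$. Assume from now on that $T>\tau$, so that $D\le T$ and $9/\nu^2\le T$.

**Step-2. (Remaining rounds.)** The last radicand in (3) is at most $3D(L+\log(1+1/\lambda))$. Hence $\theta_t\le\theta+h/\sqrt t$. Lemma 1(c) gives $d_t\le b+h/\sqrt t$.

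Use (5), $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ and $\sum_{2\le t\le T}t^{-1}\le\log T$. Over the remaining rounds,

$$
\sum w_t\le8\sqrt{\kappa T},\qquad\sum\frac{w_t}{\sqrt t}\le\frac{4\sqrt D\log T}\nu.
$$

The three terms of Lemma 2 therefore sum to at most

$$
6BD\sqrt{KTL},\qquad
8(b+\theta)\sqrt{\kappa T}+\frac{8h\sqrt D\log T}\nu,\qquad
\frac{4b\sqrt{DT}+2h\sqrt D\log T}\nu.
$$

Adding Step 1 and using $\kappa\le D/\nu^2$ proves (6).

**Step-3. (The raised radius.)** Since $\log(3/\nu)\le L$ and $\log(L/\rho^2)\le3L$, we have $b\le2BD^{3/2}\sqrt L$. For the raised radius, Lemma 1(c) now gives

$$
d_t\le b^+\le\theta_t\le\theta+b^++h/\sqrt t.
$$

The last term of Lemma 2 vanishes, and the same sums give (7). $\blacksquare$

**Proof of Corollary 1.** (i) Fix $B,D,K,\nu,\rho$. Uniformly over the stated range of $\alpha,\lambda$,

$$
\log(\alpha T/\lambda)\ge\tfrac12\log T,\qquad b=O(\sqrt{\log\log T}),\qquad M'=O(\sqrt T).
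$$

For large $T$, it follows that $\kappa\le\log(\alpha T/\lambda)$ and that the remainder in (6) is at most $BD\sqrt{KTL}$. Thus $R^n(T)\le10\Psi$.

For fixed $\alpha,\lambda$, we have $\Psi\sim BD^{3/2}\sqrt{\alpha T}\log T$, which is a summand of (1). For $\alpha=\lambda=\Theta(1/\log T)$, we have $\theta=O(BD^{3/2})$. Then $\Psi=O((BD\sqrt K+BD^{3/2})\sqrt{T\log T})$, which implies (2).

(ii) Let constants depend on $B,D,\nu$. Then $\kappa=O(1)$ and $b=O(\sqrt L)$. If $\lambda\le1$, then $M'=O(L/\alpha+\log^2T)=O(M+\sqrt T)$, so (6) suffices.

If $\lambda>1$, the other alternative in Lemma 1(c) gives $d_t\le b+2\sqrt D\,\theta$. Step 2 then applies with this quantity in place of $b$ and with $h=C_BD\sqrt{L/\alpha}$. The same estimates finish the proof. $\blacksquare$

## E Proof of Proposition 1

**Step-1. (The instance.)** Let $p=\lceil T^{7/8}\rceil$, and let $e_1,e_2$ be the standard basis vectors. Arm $i$ returns $(1-\epsilon)e_i+\epsilon\xi$, with $\xi$ uniform on $\{0,1\}^2$. User 1 has

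$$
c_t=\big(\tfrac12+\zeta_t,\ \tfrac12-p^{-1/2}\big),
$$

where the $\zeta_t$ are independent and uniform on $\{\pm\frac12\}$. Arm 1 is better by $(1-\epsilon)p^{-1/2}$.

User 2 is always offered only arm 1. User 1 is offered only arm 1 for $t\le p$, only arm 2 for $p<t\le T/2$, and both afterwards.

Consider an auxiliary run, with the same randomness, in which user 1 plays arm 2 in every round after $p$. Suppose that $\mathrm{UCB}_{1,t}<\mathrm{UCB}_{2,t}$ in this run for all $T/2<t\le T$. By induction the actual run coincides with it, and its regret is at least $T^{9/16}/4$ for large $T$. All estimates below concern the auxiliary run and are uniform over these $t$.

**Step-2. (The estimate.)** Let $P_t=\operatorname{diag}(p,t)$. The diagonal entries of $H_t$ are $p(1+o(1))$ and $t(1+o(1))$, since $\epsilon^2T=o(p)$ and $W/\alpha=O(\log T)$. Its off-diagonal entry is $O(\epsilon T+\log T)=o(\sqrt{pT})$. Therefore

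$$
P_t^{-1/2}H_tP_t^{-1/2}=I+o(1).\tag{11}
$$

Put $Z=p^{-1/2}\sum_{s\le p}\zeta_s$. Here $\eta_s=\zeta_sr_s(1)$, so $S_t-\sqrt p\,Ze_1$ is a sum of independent centered vectors of size $O(\epsilon)$. By Kolmogorov's maximal inequality, it is uniformly $O_{\mathbb P}(\epsilon\sqrt T)=o_{\mathbb P}(\sqrt p)$. Also $v_t=O(\log T)$. Equations (9) and (11) give

$$
\sqrt p\,(\hat c_t-\bar c)=Ze_1+o_{\mathbb P}(1).
$$

**Step-3. (The indices.)** Both pooled counts exceed $T/4$. Hence $\gamma_{i,t}=o(p^{-1/2})$, and Lemma 3 gives $\|\hat r_{i,t}-\mu_i\|_\infty=o_{\mathbb P}(p^{-1/2})$. By (11),

$$
\sqrt p\,\|\hat r_{1,t}+\gamma_{1,t}\mathbf 1\|_{H_t^{-1}}=1+o_{\mathbb P}(1).
$$

Substitution in (3) gives $\theta_t\to2\sqrt2$. Discarding arm 2's nonnegative bonuses, we obtain

$$
\sqrt p\,(\mathrm{UCB}_{1,t}-\mathrm{UCB}_{2,t})\le1+Z+2\sqrt2+o_{\mathbb P}(1).
$$

Finally, $1+2\sqrt2<4$, and $\mathbb P(Z<-4)\to\Phi(-8)$ by the central limit theorem. $\blacksquare$

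## F Auxiliary Lemmas

**Lemma 3 (Hoeffding, 1963).** *The mean of $s$ independent $[0,1]$-valued variables differs from its expectation by more than $\sqrt{\ell/s}$ with probability at most $2e^{-2\ell}$. A centered variable $\eta$ in an interval of length $2\sigma$ is $\sigma$-sub-Gaussian, meaning that $\mathbb Ee^{u\eta}\le e^{u^2\sigma^2/2}$ for all real $u$.*

**Lemma 4 (Matrix Chernoff; Tropp, 2011, Theorem 3.1).** *Let $(X_s)$ be a finite adapted sequence of $D\times D$ matrices with $0\preceq X_s\preceq RI$. If $\sum_s\mathbb E[X_s\mid\mathcal F_{s-1}]\succeq mI$ almost surely, where $m>0$, then*

$$
\mathbb P\Big(\lambda_{\min}\Big(\sum_sX_s\Big)\le m/2\Big)\le De^{-m/(8R)}.
$$

**Lemma 5 (Self-normalized bound; Abbasi-Yadkori et al., 2011, Theorem 1).** *Let $r_s\in\mathbb R^D$ be $\mathcal F_{s-1}$-measurable. Let $\eta_s$ be $\mathcal F_s$-measurable and $\sigma$-sub-Gaussian given $\mathcal F_{s-1}$. Put $S_t=\sum_{s<t}\eta_sr_s$ and $G_t=\sum_{s<t}r_sr_s^\top$. For fixed $z>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all $t$ satisfy*

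$$
\|S_t\|^2_{(zI+G_t)^{-1}}\le\sigma^2\big(\log\det(I+G_t/z)+2\log(1/\delta)\big).
$$
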